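# Beyond the Number of Actions: A Near-Optimal Reduction from Structured Contextual Bandits to Offline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits with $K$ actions, where the reward class $\mathcal F$ is accessed through an offline regression oracle. Simchi-Levi and Xu obtained regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ and asked for the optimal dependence on $K$. We replace $K$ by $d\log K$, where $d\le K$ is determined by the decision-estimation coefficient of any known convex set containing the mean rewards of each context. Previous guarantees of this type needed an online oracle or an enumeration of $\mathcal F$. For concave rewards in dimension $D$, the regret becomes $\widetilde O(D^2\sqrt{T\log|\mathcal F|})$, whereas the exponents of $T$ in earlier offline-oracle bounds tend to one as $D$ grows. A lower bound shows that $d$ is the right quantity up to logarithmic factors. Our algorithm makes $O(\sqrt{T\log K})$ oracle calls, and we prove that black-box reductions need polynomially many.

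## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, chooses an action, and observes the reward of that action alone. A convenient way to use a rich reward model is to delegate all fitting to a supervised learning routine. Simchi-Levi and Xu (2022) showed that ordinary offline regression suffices. Their algorithm, FALCON, has regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ over $T$ rounds, which is optimal when the actions are unrelated.

Actions such as prices, doses and allocations are related, and the factor $\sqrt K$ is then wasteful. Simchi-Levi and Xu (2022, §5) pose the problem of characterizing and attaining the optimal dependence on $K$. With the stronger *online* regression oracle, the E2D algorithm of Foster et al. (2021) replaces $K$ by the *decision-estimation coefficient* (DEC). With an offline oracle, the most general result we know is OE2D (Qin and Zhang 2026). It is governed by a different coefficient, the DOEC, which dominates the DEC up to lower-order terms and is much larger even for concave rewards.

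### 1.1 Our Contributions

We ask: *can an offline regression oracle deliver the regret prescribed by the DEC?* We prove three results.

1. **A reduction with the DEC in place of $K$** (Theorem 1). If the mean rewards of each context lie in a known convex set of effective size $d\le K$, our algorithm HERON has regret $\widetilde O(\sqrt{dT\log K\log|\mathcal F|})$. The theorem also covers infinite classes, general offline oracles, and finite unions of convex sets.
2. **A matching lower bound** (Theorem 2). For every convex set containing the constant $1/2$, this rate is optimal up to a factor $\log K\cdot\operatorname{polylog}T$, unless $d$ is already $O(\log T)$.
3. **A lower bound on oracle calls** (Theorem 3). Even when $d\le5$, a black-box reduction with $Q$ calls can be forced to incur regret $\widetilde\Omega(T/Q^3)$. The $O(\log T)$ calls of FALCON and OE2D therefore cannot give the first result.

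**Table 1.** Finite $\mathcal F$ and convex structure with DEC at most $d/\gamma$ at every scale $\gamma$. Regret bounds omit powers of $\log T$.

| Algorithm | Regret | Access to $\mathcal F$ |
|---|---|---|
| FALCON (Simchi-Levi and Xu 2022) | $\sqrt{KT\log\lvert\mathcal F\rvert}$ | $O(\log T)$ offline calls |
| OE2D (Qin and Zhang 2026) | governed by the DOEC | $O(\log T)$ offline calls |
| E2D (Foster et al. 2021) | $\sqrt{dT\log\lvert\mathcal F\rvert}$ | $T$ online calls |
| E2D.Off (Foster et al. 2024) | $\sqrt{dT}\log\lvert\mathcal F\rvert$ | offline calls and enumeration |
| HERON (this paper) | $\sqrt{dT\log K\log\lvert\mathcal F\rvert}$ | $O(\sqrt{T\log K})$ offline calls |

The improvement comes from structure. When $d$ is of order $K$, FALCON is better by logarithmic factors and makes fewer calls. Both guarantees are known in advance, so one can run whichever is better.

### 1.2 Learning Model

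Let $\mathcal A$ be a set of $K\ge2$ actions and $\mathcal X$ a context space. The horizon $T\ge2$ is known. Pairs $(x_t,r_t)\in\mathcal X\times[0,1]^{\mathcal A}$ are drawn i.i.d. from an unknown distribution. The learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. Put $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, and let $\pi^*(x)$ maximize $f^*(x,\cdot)$. The regret is $\sum_{t\le T}\big(r_t(\pi^*(x_t))-r_t(a_t)\big)$. A *kernel* assigns a distribution over actions to each context. Fix $\delta\in(0,1)$.

**Assumption 1 (Offline oracle).** There is a known $\beta\ge1$ with the following property. For any kernel $p$ and any $k\le T$, given $k$ i.i.d. samples $(x,a,r(a))$ with $a\sim p(\cdot\mid x)$, the oracle returns $\widehat f$ such that, with probability at least $1-\delta/(2T)$,
$$\mathbb E_{x,\,a\sim p(\cdot\mid x)}\big[(\widehat f(x,a)-f^*(x,a))^2\big]\le\beta/k .$$

An oracle with error $\mathcal E_{\mathcal F,\delta}(k)$ in the sense of Simchi-Levi and Xu (2022, Assumption 2) satisfies this with $\beta=\max\{1,\max_{k\le T}k\,\mathcal E_{\mathcal F,\delta/(2T)}(k)\}$. For least squares over a finite class $\mathcal F\ni f^*$, the standard bound gives $\beta=O(\log(|\mathcal F|T/\delta))$ (Agarwal et al. 2012).

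We call a vector $g\in\mathbb R^{\mathcal A}$ a *profile*. For a distribution $p$ on $\mathcal A$, write $g(p)=\sum_ap(a)g(a)$ and $\|g\|_p^2=\sum_ap(a)g(a)^2$.

**Assumption 2 (Action structure).** Every profile $f^*(x,\cdot)$ lies in a known set $\mathcal G=\mathcal G^1\cup\dots\cup\mathcal G^n\subseteq[0,1]^{\mathcal A}$, where each $\mathcal G^c$ is compact and convex.

The choice $n=1$, $\mathcal G=[0,1]^{\mathcal A}$ is always valid. Following Foster et al. (2021), define
$$\operatorname{dec}_\gamma(\mathcal G)=\sup_{g\in\operatorname{co}(\mathcal G)}\ \min_p\ \max_{h\in\mathcal G}\Big\{\max_a h(a)-h(p)-\gamma\|h-g\|_p^2\Big\},$$
where $\operatorname{co}$ denotes the convex hull. The *effective number of actions* at sample size $\eta$ is
$$d_{\mathcal G}(\eta)=\min\Big\{d\ge1:\ \operatorname{dec}_\gamma(\mathcal G)\le d/\gamma\ \text{ for all }0<\gamma\le\sqrt{d\eta}\Big\}.$$
Inverse gap weighting gives $\operatorname{dec}_\gamma([0,1]^{\mathcal A})\le K/\gamma$ (Foster and Rakhlin 2020), so $d_{\mathcal G}(\eta)\le K$. The minimum is attained because $\operatorname{dec}_\gamma$ is continuous in $\gamma$, and it is nondecreasing in $\eta$.

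### 1.3 Related Work

**Offline-oracle approaches.** Xu and Zeevi (2020) extend offline reductions to linear and related action models. Qin and Zhang (2026) unify such results through *coverage*: the sampling distribution must allow every promising action to be evaluated accurately. Related conditions are used for constrained bandits (Hu et al. 2025) and partial monitoring (Balagopalan et al. 2026). We need no coverage condition.

**DEC-based approaches.** Foster et al. (2021) reduce structured contextual bandits, including concave ones, to online regression. Foster et al. (2024) convert offline estimators into online ones by maintaining a version space over $\mathcal F$. They also show that, under standard complexity conjectures, no general polynomial-time conversion exists. We use the i.i.d. contexts to avoid such a conversion.

**Borrowed techniques.** Our exploration distribution is a form of exploration by optimization (Lattimore and György 2021). That convexity lets one pay for the number of actions, rather than the number of models, is known from Foster et al. (2021, 2022). Chen and Rakhlin (2025) develop related ideas for learning from inexact queries. Recomputing past decisions at the current context is due to Xu and Zeevi (2020), and Qin and Zhang (2026) also analyze regret context by context. We further use weighted majority (Littlestone and Warmuth 1994) and the dyadic decomposition behind the Rademacher–Menshov inequality. Theorem 2 adapts the DEC lower bounds of Foster et al. (2021) and the product construction of Agarwal et al. (2012).

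### 1.4 Technical Challenges and Our Approach

**The estimate arrives too late.** E2D needs a predictor that is accurate under the distribution it is about to play. An offline predictor is accurate only under a distribution already played. We therefore choose distributions from weights on hypotheses of the form "action $b$ earns at least $v$," and use predictors only afterwards, to refute hypotheses.

**Errors move between contexts.** Assumption 1 controls an average over contexts. Successive calls may err on different contexts, so every context may eventually be misled. Regressing on dyadic blocks of steps makes all our cumulative statistics accurate *uniformly in time* on most contexts.

**Misled contexts cannot be identified.** We search for the optimal value of each context with geometrically shrinking moves. Early mistakes are costly but rare, and late mistakes are common but cheap.

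### 1.5 Organization and Notations

Section 2 gives the algorithm and its guarantees, §3 gives consequences and limits, and §4 explains the analysis. Proofs are in the appendices. We write $\max g=\max_ag(a)$, and $\mathbb E_x$ for the average over a fresh context with the history fixed. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $\log(T/\delta)$, and of $\log D$ when a dimension $D$ is present. We take $\mathcal X$ countable. The proofs apply to general $\mathcal X$ when the predictors and the rule Design below are measurable.

## 2 Algorithm and Guarantees

### 2.1 The Algorithm

Let $d=d_{\mathcal G}(T/\beta)$. A *hypothesis* is a pair $i=(c,b)\in[n]\times\mathcal A$. At level $v\in[0,1]$ it stands for the convex set
$$H_i^v=\{h\in\mathcal G^c:\ h(b)\ge v\}.$$
Put $\operatorname{dist}_p(g,H)=\min_{h\in H}\|h-g\|_p$, with $\operatorname{dist}_p(g,\emptyset)=1$.

**Lemma 1.** *For every $v\in[0,1]$, every distribution $q$ on hypotheses, and every $\epsilon\ge2\sqrt{d\beta/T}$, some distribution $p$ on $\mathcal A$ satisfies*
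$$v-g(p)\le\epsilon+4\sqrt d\sum_iq(i)\operatorname{dist}_p(g,H_i^v)\qquad\text{for all }g\in\operatorname{co}(\mathcal G).\tag{1}$$

Let $\mathrm{Design}(v,q)$ be a fixed rule returning such a $p$ for $\epsilon=3\sqrt{d\beta/T}$. The slack permits approximate optimization.

Given a budget $Q\in[1,\infty]$ of oracle calls, set
$$N=\lceil16\ln(nK)\rceil,\qquad J=\lceil\log_2(2T)\rceil,\qquad R=30\sqrt d,$$
$$\sigma=\min\Big\{\frac Q{10N},\sqrt{\frac T{10NJ^3\beta}}\Big\},\quad u=\Big\lfloor\frac T{5NJ\sigma}\Big\rfloor,\quad w_m=\Big(\frac34\Big)^m,\quad S_m=\Big\lceil\frac{4(R+1)}{w_m}\Big\rceil .$$
Let $M$ be the number of integers $m\ge0$ with $S_m\le\sigma$.

Epoch $m$ consists of $N$ *trials* of $S_m$ *steps* each. Step $s$ defines a kernel $p_s$. A *block* is a dyadic interval $I=\{(k-1)2^j+1,\dots,k2^j\}\subseteq[S_m]$, and $\bar p_I=|I|^{-1}\sum_{s\in I}p_s$. Each block receives its own predictor $\widehat f_I$.

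The binary expansion of $s$ partitions $[s]$ into blocks of distinct lengths. For $j\le s$, let $\widehat g_{j,s}=\widehat f_I(x,\cdot)$, where $I$ is the block of this partition containing $j$. At context $x$, define the estimated evidence against hypothesis $i$ and the estimated shortfall below $v$ by
$$\widehat L_s(i)=\sum_{j\le s}\operatorname{dist}_{p_j}(\widehat g_{j,s},H_i^v),\qquad\widehat V_s=\sum_{j\le s}\big(v-\widehat g_{j,s}(p_j)\big).\tag{2}$$

**Algorithm 1: Hypothesis Elimination with Regression Oracles for coNtextual bandits (HERON).** The schedule and the predictors are shared by all contexts. Every other variable is a function of the context.

Start with $\ell_0=0$ and $\pi_0$ uniform. For $m=0,\dots,M-1$:

1. Set $v=\ell_m+w_m/2$, and give every hypothesis weight $W(i)=1$.
2. Run $N$ trials. Each starts *open*, with eliminated set $E=\emptyset$. For $s=1,\dots,S_m$:
   - If the trial is open, let $q_s$ be $W$ normalized on the complement of $E$, and put $p_s=\mathrm{Design}(v,q_s)$. Otherwise put $p_s=\pi_m$.
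   - For each block $I$ ending at $s$, play $\bar p_I$ for $u|I|$ fresh rounds. Send these rounds to the oracle and store its output $\widehat f_I$.
   - If the trial is open, add to $E$ every $i$ with $\widehat L_s(i)>1$. Then *close* the trial if $E$ holds at least half of the total weight, or if $\widehat V_s>R-1$.

   After step $S_m$, halve the weights in $E$. The trial *passes* if it is still open.
3. If at least $N/2$ trials pass, set $\ell_{m+1}=\ell_m+w_m/4$, and let $\pi_{m+1}$ be the average of $p_s$ over all steps of the passing trials. Otherwise set $(\ell_{m+1},\pi_{m+1})=(\ell_m,\pi_m)$.

Play $\pi_M$ in all remaining rounds.

**Computation.** Only the predictors are stored. When $x_t$ arrives, the learner recomputes the other variables at $x_t$. Each design is a concave–convex saddle-point problem whose size depends on $\mathcal G$ and $K$, but not on $\mathcal F$ or $\mathcal X$.

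### 2.2 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, HERON makes at most $\min\{Q,\,O(\sqrt{T\log(nK)/\beta})\}$ oracle calls. With probability at least $1-\delta$, its regret is*
$$O\Big(\sqrt{dT\beta\log(nK)}\,\log^{5/2}T+\frac{\sqrt d\,T\log(nK)\log T}{Q}+\sqrt{T\log(2/\delta)}\Big).$$

For $Q=\infty$, convex $\mathcal G$, and least squares over a finite class, this is $\widetilde O(\sqrt{dT\log K\log|\mathcal F|})$. The next result applies to all algorithms, however they access $\mathcal F$.

**Theorem 2.** *Let $\mathcal G$ be convex and contain the constant profile $1/2$. Let $\ln(K+1)\le B\le T/3$, and suppose $d=d_{\mathcal G}(T/B)\ge512\ln T$. There are a context distribution and a class $\mathcal F$, with profiles in $\mathcal G$ and $\ln|\mathcal F|\le B$, on which every algorithm has expected regret*
$$\Omega\Big(\sqrt{\frac{dTB}{\log K\,\log T}}\Big)$$
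*for some $f^*\in\mathcal F$ with Bernoulli rewards.*

Take $\delta=1/T$ and $\beta=\Theta(B+\log T)$ with $\beta\ge B$ in Theorem 1. The two theorems then identify the minimax regret over such classes as $\sqrt{d_{\mathcal G}(T/B)\,TB}$, up to logarithmic factors in $K$ and $T$.

## 3 Consequences and Limits

### 3.1 From Bandits to Contextual Bandits

Let $\mathfrak M_{\mathcal G}(k)$ be the minimax expected regret over $k$ rounds of the bandit problem *without contexts*, with Bernoulli rewards and mean profile in $\mathcal G$. Any bound on it transfers to the contextual problem.

**Corollary 1.** *Let $\mathcal G$ be convex and contain the constant profile $1/2$. With $Q=\infty$ and probability at least $1-\delta$, HERON has regret*
$$\widetilde O\Big(\sqrt{\log K}\,\big(\sqrt{T\beta}+\beta\,\mathfrak M_{\mathcal G}(\lceil T/\beta\rceil)\big)\Big).$$

**Example 1 (Concave rewards).** Suppose each $f^*(x,\cdot)$ is a concave, 1-Lipschitz map from the unit ball of $\mathbb R^D$ to $[0,1]$. Let $\mathcal A$ be a $T^{-2}$-net with $\log K=O(D\log T)$, and let $\mathcal G$ consist of the restrictions of all such maps.

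Fokkema et al. (2024, Theorem 2) give high-probability regret $\widetilde O(D^{3/2}\sqrt k)$ for stochastic convex bandits on the ball with subgaussian noise. Rounding their actions to $\mathcal A$ changes each mean by at most $T^{-2}$. For $k\le T$, the rounded and unrounded runs can thus be coupled to see the same rewards with probability at least $1-1/T$. Hence $\mathfrak M_{\mathcal G}(k)=\widetilde O(D^{3/2}\sqrt k)$, and HERON has regret
$$\widetilde O\big(D^2\sqrt{T\beta}\big).$$
Since $K$ is exponential in $D$, the algorithm is oracle-efficient here but does not run in time polynomial in $D$.

For comparison, fix $D\ge2$ and a finite $\mathcal F$. FALCON on the best grid guarantees $T^{(D+1)/(D+2)}$. The bound of Qin and Zhang (2026, Theorem 1) for this $\mathcal G$, with regularizer $\varepsilon\le1$, is at least of order $T\sqrt{C_\varepsilon(\varepsilon+1/T)}$, where
$$C_\varepsilon=\min_p\max_{a\in\mathcal A;\ h,h'\in\mathcal G}\frac{(h(a)-h'(a))^2}{\varepsilon+\|h-h'\|_p^2}.$$
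The ball has $\Omega(\zeta^{-(D-1)/2})$ disjoint caps of height $\zeta$. The constant $1$ can be lowered by $\zeta$ at the tip of any cap while staying concave and unchanged outside it. Taking $\zeta\asymp(\varepsilon+1/T)^{2/(D+3)}$ shows that their bound is $\Omega(T^{(D+1)/(D+3)})$.

### 3.2 The Number of Oracle Calls

Call an algorithm *black-box* if it learns about $\mathcal F$ only by sending subsets of its observed triples $(x_t,a_t,r_t(a_t))$ to the oracle. It may know $\mathcal G$ and the context distribution, use its observations freely, and evaluate the returned predictors anywhere. FALCON and HERON are black-box. So is OE2D when given $\mathcal G$ as its per-context class.

**Theorem 3.** *For all integers $T\ge8$ and $2\le Q\le T$, there is a convex $\mathcal G$ with $\log K=O(\log^2T)$ and $\operatorname{dec}_\gamma(\mathcal G)\le5/\gamma$ for all $\gamma>0$, such that the following holds. Every black-box algorithm making at most $Q$ calls has expected regret*
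$$\Omega\big(T/(Q^3\log^4T)\big)$$
*on some realizable instance with profiles in $\mathcal G$, $|\mathcal F|=O(Q\log T)$, and an exact least squares oracle.*

On these instances, HERON without a budget has regret $\widetilde O(\sqrt T)$. In the worst case, $O(\log T)$ calls give regret $\widetilde\Omega(T)$, and regret $\widetilde O(\sqrt T)$ requires $\widetilde\Omega(T^{1/6})$ calls.

## 4 Regret Analysis

This section describes the proof of Theorem 1, which is given in Appendix A. Fix a context with true profile $g$.

### 4.1 Earning or Refuting

Inequality (1) says that a design either earns nearly $v$, or produces evidence against the surviving hypotheses in proportion to its shortfall. A hypothesis is eliminated after a constant amount of evidence. So when the estimates are accurate, a trial falls only $O(\sqrt d)$ short of $v$ in total before half of the weight is eliminated. If $v\le\max g$, some hypothesis is true, and only $O(\log(nK))$ such trials can fail. An epoch is thus a test of whether level $v$ is attainable.

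### 4.2 Key Idea: Paying for Misled Contexts

The errors in (2), over all steps and all hypotheses of a trial, are bounded by one number $Z$. The dyadic schedule gives $\mathbb E_xZ^2\le S_m/\sigma$ in epoch $m$. The test therefore errs on an $O(S_m/\sigma)$ fraction of contexts. A false rejection loses $O(w_m)$ in every later round, and the shortfall check limits the damage of a false acceptance. Since $w_mS_m=O(\sqrt d)$, the mistakes of each epoch cost $O(\sqrt d\,T/\sigma)$ in total. The algorithm never needs to detect or repair them.

## 5 Concluding Remarks

For i.i.d. contexts and convex action structure, offline regression attains the regret prescribed by the DEC up to logarithmic factors in $K$ and $T$. Three questions remain. The number of calls needed for $\widetilde O(\sqrt T)$ regret lies between $T^{1/6}$ and $T^{1/2}$. We do not know when the factor $\sqrt{\log(nK)}$ can be removed, as it can for linear rewards (Xu and Zeevi 2020). Finally, it would be useful to implement Example 1 in time polynomial in $D$.

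## Appendix A: Proof of Theorem 1

### A.1 Existence of Designs

We use the minimax theorem of Sion (1958): if $\Phi(p,y)$ is continuous, concave in $p$ on a compact convex set, and convex in $y$ on a convex set, then $\max_p\inf_y\Phi=\inf_y\max_p\Phi$.

*Proof of Lemma 1.* Let $\Gamma=\sqrt{dT/\beta}$ and $H=\bigcup_iH_i^v$. If $H$ is empty, the right side of (1) exceeds $1$ and any $p$ works. Otherwise fix $g\in\operatorname{co}(\mathcal G)$, put $\rho(p)=\operatorname{dist}_p(g,H)\le1$, and define
$$\Psi(p,\gamma)=g(p)+2\gamma\rho(p)^2+2d/\gamma,\qquad0<\gamma\le\Gamma .$$
Given $\gamma$, let $p$ attain the minimum in the DEC at $g$, and let $h\in H$ attain $\rho(p)$. Then
$$v\le\max h\le h(p)+\gamma\rho(p)^2+\frac d\gamma\le g(p)+\rho(p)+\gamma\rho(p)^2+\frac d\gamma\le\Psi(p,\gamma),$$
because $\rho\le\gamma\rho^2+1/(4\gamma)$ and $d\ge1$.

The function $\Psi$ is convex in $\gamma$. It is concave in $p$, since $\rho(p)^2$ is a minimum of linear functions. So a single $p$ satisfies $\Psi(p,\gamma)\ge v$ for all $\gamma\in(0,\Gamma]$. Choosing $\gamma=\min\{\Gamma,\sqrt d/\rho(p)\}$ gives
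$$v-g(p)\le4\sqrt d\,\rho(p)+2d/\Gamma\le4\sqrt d\,\rho(p)+\epsilon .$$

Now let $\Phi(p,g)=g(p)+4\sqrt d\sum_iq(i)\operatorname{dist}_p(g,H_i^v)$. Since $\rho(p)\le\operatorname{dist}_p(g,H_i^v)$ for every $i$, we have shown $\min_g\max_p\Phi\ge v-\epsilon$. Each distance is concave in $p$, being the square root of a nonnegative concave function. It is convex in $g$, because $H_i^v$ is convex. A second application of the minimax theorem gives (1). ∎

### A.2 The Schedule

The definitions give $w_mS_m\le5R$, $\sigma\le\sqrt{T/\beta}$ and $M=O(\log T)$. Each $S_m$ is within a factor $1.01$ of a geometric sequence with ratio $4/3$, so
$$\sum_{m<M}S_m\le5\sigma.\tag{3}$$
Each step lies in at most $J$ blocks, and a trial has at most $2S_m$ blocks. The epochs therefore use at most $5uJN\sigma\le T$ rounds and at most $10N\sigma$ oracle calls. This proves the claim about calls.

If $M\ge1$, then $\sigma\ge1$ and $T/(5NJ\sigma)\ge2J^2\beta\sigma$, so $u\ge J^2\beta\sigma\ge1$. By induction $\ell_m+w_m\le1$, so every level $v$ lies in $[0,1]$.

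### A.3 High-probability Events

The kernel $\bar p_I$ is determined before its rounds begin, so these rounds are conditionally i.i.d. There are at most $T$ calls. By Assumption 1, with probability at least $1-\delta/2$, every block satisfies
$$\mathbb E_x\|\widehat f_I(x,\cdot)-f^*(x,\cdot)\|_{\bar p_I}^2\le\frac\beta{u|I|}.\tag{4}$$

Fix a context $x$ and a trial in epoch $m$, and write $g=f^*(x,\cdot)$. Let $L_s(i)$ and $V_s$ be the sums in (2) with $g$ in place of $\widehat g_{j,s}$. Define
$$e_I=|I|\,\|\widehat f_I(x,\cdot)-g\|_{\bar p_I},\qquad Z=\sum_{j:\,2^j\le S_m}\ \max_{|I|=2^j}e_I .$$

**Lemma 2.** *For all $s$ and $i$, we have $|\widehat L_s(i)-L_s(i)|\le Z$ and $|\widehat V_s-V_s|\le Z$. Under (4), $\mathbb E_xZ^2\le S_m/\sigma$.*

*Proof.* Both differences are at most $\sum_{j\le s}\|\widehat g_{j,s}-g\|_{p_j}$. By Cauchy–Schwarz, a block $I$ in the partition of $[s]$ contributes at most $e_I$ to this sum. These blocks have distinct lengths, which proves the first claim. Next, $Z^2\le J\sum_Ie_I^2$ and $\sum_I|I|\le JS_m$. So (4) gives $\mathbb E_xZ^2\le J^2S_m\beta/u\le S_m/\sigma$. ∎

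### A.4 Per-Trial Properties

Call a trial *clean* at $x$ if $Z\le1$. Let $\tau$ be the number of its steps that begin with the trial open.

**Lemma 3.**

1. *Every trial satisfies $V_\tau\le R+Z$.*
2. *A clean trial never eliminates a hypothesis $i$ with $g\in H_i^v$.*
3. *A clean trial either passes or eliminates at least half of the weight.*

*Proof.* For part 1, the trial is open after step $\tau-1$, so $\widehat V_{\tau-1}\le R-1$, where $\widehat V_0=0$. Hence $V_\tau\le V_{\tau-1}+1\le R+Z$.

For part 2, $L_s(i)=0$, so $\widehat L_s(i)\le Z\le1$.

For part 3, fix $s\le\tau$ and let $\overline W$ be $W$ normalized to total mass one. Let $s_i$ be the last step $j\le s$ that begins with $i\notin E$. Then $\widehat L_{s_i-1}(i)\le1$, so $L_{s_i-1}(i)\le2$ and $L_{s_i}(i)\le3$. While the trial is open, more than half of the weight survives. Thus $q_j(i)\le2\overline W(i)\mathbf 1\{j\le s_i\}$ for $j\le s$. Summing (1) over these steps gives
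$$V_s\le3s\sqrt{d\beta/T}+8\sqrt d\sum_i\overline W(i)L_{s_i}(i)\le3\sqrt d+24\sqrt d .$$
So $\widehat V_s\le28\sqrt d\le R-1$, and only the weight rule can close the trial. ∎

### A.5 Per-Epoch Properties

Let $Y_m$ be the average of $Z^2$ over the $N$ trials of epoch $m$, and let $\Xi_m=\sum_{k<m}w_kY_k$.

**Lemma 4.** *If $v\le\max g$ and $Y_m\le1/16$, then at least $N/2$ trials of epoch $m$ pass.*

*Proof.* Let $C$ count the trials that are not clean, so $C\le NY_m\le N/16$. Let $F$ count the clean trials that do not pass. Some hypothesis $i$ has $g\in H_i^v$. By Lemma 3, its final weight is at least $2^{-C}$, while the final total weight is at most $nK(3/4)^F$. Hence
$$F+C\le\frac{\ln(nK)+C\ln2}{\ln(4/3)}+C\le4\ln(nK)+4C\le N/2.\qquad∎$$

**Lemma 5.** *For every context and every $m\le M$,*
$$g(\pi_m)\ge\ell_m-\Xi_m,\qquad\max g\le\ell_m+w_m+4\Xi_m .$$

*Proof.* Both hold at $m=0$. Assume they hold at some $m<M$.

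Suppose at least $N/2$ trials pass. Then $\ell_{m+1}+w_{m+1}=\ell_m+w_m$, which preserves the second inequality. Since $2Z\le1+Z^2$, the average of $Z$ over the passing trials is at most $1+Y_m$. These trials have $\tau=S_m$, so part 1 of Lemma 3 gives
$$g(\pi_{m+1})\ge v-\frac{R+1+Y_m}{S_m}\ge\ell_m+\frac{w_m}4-w_mY_m\ge\ell_{m+1}-\Xi_{m+1}.$$

Suppose fewer than $N/2$ trials pass. The first inequality is preserved, because $\ell_m$ and $\pi_m$ are unchanged. If $\max g<v$, the second follows from $v\le\ell_{m+1}+w_{m+1}$. Otherwise Lemma 4 gives $Y_m>1/16$. Then $w_m\le w_{m+1}+4w_mY_m$, and the second follows from the induction hypothesis. ∎

### A.6 Bounding the True Regret

Consider a trial of epoch $m$. Its first $\tau$ steps have total suboptimality $\tau(\max g-v)+V_\tau$, and its other steps use $\pi_m$. Lemmas 3 and 5 give
$$\sum_{s\le S_m}\big(\max g-g(p_s)\big)\le S_m(w_m+5\Xi_m)+R+Z .\tag{5}$$

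Assume (4). By Lemma 2, $\mathbb E_xZ\le1$ and $\mathbb E_x\Xi_m\le\sum_{k<m}w_kS_k/\sigma\le5RM/\sigma$. The average of (5) over contexts is therefore at most $7R+25RMS_m/\sigma$.

Playing $\bar p_I$ for $u|I|$ rounds has the same expected regret as playing each $p_s$, $s\in I$, for $u$ rounds. Each step lies in at most $J$ blocks, and suboptimalities are nonnegative. By (3), the conditional expected regrets of all rounds in the epochs sum to at most
$$uJN\sum_{m<M}\Big(7R+\frac{25RMS_m}\sigma\Big)\le\frac T{5\sigma}\cdot132RM .$$

By Lemma 5 and $S_M>\sigma$, each remaining round contributes at most $w_M+5\mathbb E_x\Xi_M\le(5R+25RM)/\sigma$. The total is at most $(52M+5)RT/\sigma$, including when $M=0$.

By Azuma's inequality, with probability at least $1-\delta/2$, the realized regret exceeds the sum of its conditional expectations by at most $\sqrt{8T\ln(2/\delta)}$. Take a union bound with (4), and substitute $R=30\sqrt d$, $M=O(\log T)$ and $1/\sigma\le10N/Q+\sqrt{10NJ^3\beta/T}$. This proves Theorem 1. ∎

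## Appendix B: Proofs of Theorem 2 and Corollary 1

**Lemma 6.** *Let $\mathcal G$ be convex and contain the constant $1/2$. Let $\eta'\ge\eta\ge3$ and $d=d_{\mathcal G}(\eta)\ge512\ln\eta$. Put $\theta=\frac1{40}\sqrt{d/(\eta'\ln\eta)}$. There is a prior on at most $K+1$ profiles of $\mathcal G$ under which every algorithm for the Bernoulli problem without contexts has Bayes regret at least $k\theta/8$ in its first $k$ rounds, for every $k\le\eta'$.*

*Proof.* **Step 1: a distribution over alternatives.** By minimality of $d$, some $\gamma\le\sqrt{d\eta}$ has $\operatorname{dec}_\gamma(\mathcal G)>d/(2\gamma)$. The minimax theorem gives $g\in\mathcal G$ and a random $h\in\mathcal G$ such that, for all $a$,
$$\mathbb E\big[\max h-h(a)-\gamma(h(a)-g(a))^2\big]\ge d/(2\gamma).$$
Let $X=\max h-\max g$, $\mu=\mathbb EX$, and $\operatorname{gap}(a)=\max g-g(a)$. Using $g(a)-h(a)\le\frac\gamma2(h(a)-g(a))^2+\frac1{2\gamma}$ and $d\ge2$, we get
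$$\mu+\operatorname{gap}(a)\ge\frac d{4\gamma}+\frac\gamma2\,\mathbb E(h(a)-g(a))^2 .$$
At a maximizer of $g$, this gives $\mu\ge d/(4\gamma)\ge\frac14\sqrt{d/\eta}$. For every $a$, it then gives $\mathbb E(h(a)-g(a))^2\le\frac{8\mu}d(\mu+\operatorname{gap}(a))$.

**Step 2: a common advantage.** Since $X\le1$, we have $\int_{\mu/2}^1\mathbb P(X\ge y)\,dy\ge\mu/2$. Also $2/\mu\le\sqrt\eta$. So some $\theta_0\in[\mu/2,1]$ satisfies
$$\theta_0\,\mathbb P(X\ge\theta_0)\ge\frac{\mu}{2\ln(2/\mu)}\ge\frac\mu{\ln\eta}.$$
Condition on $X\ge\theta_0$, and put $d'=d/(16\ln\eta)\ge32$. Then
$$\max h\ge\max g+\theta_0,\qquad\mathbb E(h(a)-g(a))^2\le\frac{\theta_0}{d'}\big(\theta_0+\operatorname{gap}(a)\big).\tag{6}$$

Replace $h$ by its conditional mean given its maximizing action, with ties broken in a fixed order. It now takes at most $K$ values, all in $\mathcal G$, and (6) persists by Jensen's inequality. Shrink $g$ and $h$ toward the constant $1/2$ by the factor $\theta/\theta_0\le1/5$. Now (6) holds with $\theta$ in place of $\theta_0$, and all means lie in $[1/4,3/4]$. The prior puts mass $1/2$ on $g$ and mass $1/2$ on the law of $h$.

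**Step 3: testing.** If the expected regret under $g$ exceeds $k\theta$, we are done. Otherwise let $U_h=\sum_{t\le k}(h(a_t)-g(a_t))^2$. Since $\theta^2=d'/(100\eta')$, (6) shows that the mean of $U_h$, over $h$ and a run under $g$, is at most $2k\theta^2/d'\le1/50$.

By Markov's inequality, $U_h\le k\theta^2/4$ with probability at least $3/4$ in this experiment. The divergence $\mathrm{KL}(\mathbb P_g\|\mathbb P_h)$ between the runs is at most $\frac{16}3\mathbb E_gU_h$. By Pinsker's and Jensen's inequalities, their total variation distance is at most $1/4$ on average over $h$. So $U_h\le k\theta^2/4$ with probability at least $1/2$ when the run is under $h$. On this event, the total suboptimality is at least $k\theta-\sqrt{kU_h}\ge k\theta/2$. The Bayes regret is thus at least $k\theta/8$. ∎

*Proof of Theorem 2.* Take $k_0=\lfloor B/\ln(K+1)\rfloor$ equally likely contexts. Apply Lemma 6 with $\eta=T/B$ and $\eta'=T/k_0$. Let $\mathcal F$ contain all assignments of the prior's profiles to contexts, so $\ln|\mathcal F|\le B$. Draw the true profiles independently from the prior.

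Given the context sequence and the other profiles, the learner's behavior at one context is an algorithm without contexts. A binomial median is at least the floor of the mean, so each context appears at least $\lfloor\eta'\rfloor\ge\eta'/2$ times with probability at least $1/2$. The Bayes regret is therefore at least $k_0\eta'\theta/32=T\theta/32$, which has the stated order. ∎

*Proof of Corollary 1.* Let $k=\lceil T/\beta\rceil$. If $k\le2$, the regret is at most $T\le\sqrt{2T\beta}$. Otherwise, either $d_{\mathcal G}(k)<512\ln k$, or Lemma 6 applies with $\eta=\eta'=k$. In both cases
$$d_{\mathcal G}(T/\beta)\le d_{\mathcal G}(k)=O\big((1+\mathfrak M_{\mathcal G}(k)^2/k)\log k\big).$$
Substitute this into Theorem 1. ∎

## Appendix C: Proof of Theorem 3

Each context hides a path in a layered graph, and the path determines the best action. One oracle call will reveal only $O(\log T)$ further levels of the path.

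### C.1 The Construction

Set
$$k=\lceil2\log_2T\rceil,\qquad D=2kQ,\qquad\Delta=\frac1{6400kD^3},\qquad\rho=2^{-k}\big\lceil2^{k-k/Q}\big\rceil .$$
Then $\rho^{-D}\le2^{2k^2}$. Since $2\le Q\le T\le2^{k/2}$, also $\rho^Q\le2^{-k}(1+2^{-k/2})^Q\le e\,2^{-k}$.

A *node* is a pair $(l,y)\in[D]\times\{0,1\}^k$, with level $l$ and label $y$. There is also a root $o=(0,0^k)$. The two successors of $(l,y)$ lie at level $l+1$ and are obtained by deleting the first bit of $y$ and appending a bit. Each $z\in\{0,1\}^D$ thus defines a path from the root, whose label at level $l$ is the last $k$ bits of $0^kz_1\cdots z_l$.

There are also $\lceil2kD\rho^{-D}\rceil$ *prizes*. Each prize *permits* exactly a fraction $\rho$ of the nodes at each level.

**Lemma 7.** *The permitted sets can be chosen so that every path is entirely permitted by some prize, and every set of $D$ nodes is entirely permitted by at most $24kD$ prizes.*

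*Proof.* Choose the sets uniformly and independently. A prize permits a given path with probability $\rho^D$. So the first property fails with probability at most $2^De^{-2kD}<1/2$.

A prize permits a given set of $D$ nodes with probability at most $\rho^D$. The number of such prizes is binomial with mean at most $4kD$. By the Chernoff bound, it reaches $24kD$ with probability at most $2^{-24kD}$. There are at most $(e2^k)^D\le2^{2kD}$ sets, so the second property also fails with probability less than $1/2$. ∎

The actions are the root, the nodes and the prizes, so $\log K=O(k^2)$. For $0\le j\le D$, let $g_j^z$ equal $1/2$ at the root and at the first $j$ nodes of path $z$, and $0$ elsewhere. For a prize $b$ permitting $z$, let $h_b^z$ equal $g_D^z$, except that $h_b^z(b)=1/2+\Delta$. Let $\mathcal G$ be the convex hull of all these profiles.

### C.2 Bounding the DEC

**Lemma 8.** *For all $\gamma>0$, $\operatorname{dec}_\gamma(\mathcal G)\le5/\gamma$.*

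*Proof.* Fix $g\in\mathcal G$, and let $b_0$ be its best prize. Every other prize has $g(b)\le\frac14+\frac\Delta2\le\frac38$. Call $h\in\mathcal G$ a *rival* if $h(b)>1/2$ for some prize $b\ne b_0$. Any representation of a rival as a mixture puts weight at least $1-2\Delta$ on profiles $h_b^z$ with this $b$. Call a node $\nu$ *heavy* if $g(\nu)\ge1/(8D)$.

We find a set $P$ of at most $25kD$ actions such that every rival differs from $g$ by at least $1/(16D)$ somewhere on $P$.

- *At least $D$ nodes are heavy.* Let $P$ consist of $D$ heavy nodes and all prizes permitting all of them. If $b\in P$, then $h(b)-g(b)\ge1/8$. Otherwise $b$ forbids a chosen node $\nu$. Then $h(\nu)\le\Delta$, so $g(\nu)-h(\nu)\ge1/(16D)$.
- *Fewer than $D$ nodes are heavy.* Let $P$ consist of the non-heavy successors of the root and of heavy nodes. Then $|P|\le2D$, and the first non-heavy node of every path lies in $P$. So some $\nu\in P$ has $h(\nu)\ge(1-2\Delta)/(4D)\ge3/(16D)$, while $g(\nu)<2/(16D)$.

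Let $p_1$ be uniform on $P$. Every rival satisfies $\|h-g\|_{p_1}^2\ge\Delta$. A profile that is not a rival is maximized at $o$ or $b_0$. Since $\max h\le h(o)+\Delta$, every $h\in\mathcal G$ satisfies
$$\max h-\|h-g\|_{p_1}^2\le\max\{h(o),h(b_0)\}.$$

The lemma is trivial for $\gamma\le2$. For $\gamma>2$, the unstructured bound with two actions gives a distribution $p_0$ on $\{o,b_0\}$ such that, for all $h$,
$$\max\{h(o),h(b_0)\}-h(p_0)-\tfrac\gamma2\|h-g\|_{p_0}^2\le4/\gamma .$$
Take $p=(1-1/\gamma)p_0+p_1/\gamma$. Then $h(p)\ge h(p_0)-1/\gamma$ and $\gamma\|h-g\|_p^2\ge\frac\gamma2\|h-g\|_{p_0}^2+\|h-g\|_{p_1}^2$. Combining these with the two displays proves the lemma. ∎

### C.3 Bounding the Regret from Below

Take $T^3$ equally likely contexts, and draw the strings $z(x)$ independently and uniformly. Fix a permitting prize $b(z)$ for each path. Put
$$f_j(x,\cdot)=g_j^{z(x)},\qquad f^*(x,\cdot)=h_{b(z(x))}^{z(x)},\qquad\mathcal F=\{f_0,\dots,f_D,f^*\}.$$
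Rewards equal their means. The least squares oracle breaks ties in the listed order. If its input contains no rewarded prize, it returns $f_j$, where $j$ is the deepest level of a rewarded node in the input, or $0$ if there is none.

Consider a modified run, in which the $i$-th call instead returns $f_{\min\{j,ik\}}$. Call round $t$ *lucky* if, with $i$ calls made before $a_t$ is chosen, one of the following holds:

- $x_t$ has appeared before;
- $a_t$ is a rewarded node at a level greater than $(i+1)k$;
- $a_t$ is the rewarded prize.

The first event has probability at most $T^{-2}$. Now fix the learner's randomness and the contexts, with $x_t$ new. The event that exactly $i$ calls have been made, and the action $a_t$ on this event, are determined by $z(x_1),\dots,z(x_{t-1})$ and the first $ik$ bits of all strings. The remaining bits of $z(x_t)$ are therefore conditionally uniform.

A given node at a level greater than $(i+1)k$ is then rewarded with probability $2^{-k}$. A given prize can be rewarded only if it permits the path's nodes at levels $(Q+1)k,(Q+2)k,\dots,2Qk$. Since $i\le Q$, their labels are independent and uniform, so this has probability $\rho^Q\le e2^{-k}$. Thus some round is lucky with probability at most $(1+e)/T\le1/2$.

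If no round is lucky, the input to call $i$ contains no rewarded prize and no rewarded node beyond level $ik$. The modified and true runs then coincide, by induction over calls. The rewarded prize is never played, so each round has regret at least $\Delta$. Regret is always nonnegative here, so its expectation is at least
$$T\Delta/2=\Omega\big(T/(Q^3\log^4T)\big).$$
Some fixed choice of the strings $z(x)$ attains at least this average. ∎
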